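# Multi-relational graphs with many relations: a sharp threshold for the maximum-entropy principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-relational graphons describe large graphs with a fixed number $r$ of symmetric binary relations. We determine how fast $r$ may grow with the number $n$ of vertices. The factor $r^{3/2}$ in the weak regularity and sampling lemmas of Alvarado, Wang and Ramon is optimal, so worst-case approximation in cut distance requires $r=o(\log n)$. The maximum-entropy principle survives much longer. Consider boundedly many formulas of arbitrary length in boundedly many variables, and graphons that allow the relations on a pair to be dependent. We prove that graphon entropy counts the worlds satisfying every such system, up to a fixed tolerance and an error $o(r)$ per pair, if and only if $r=o(n)$. When $r\ge cn$, we construct a three-variable constraint whose models have almost full entropy, although every graphon that nearly satisfies it has almost none. For $\log n\ll r\ll n$, the worst-case tolerance needed by hard three-variable constraints has order $r/n$. The matching upper bound follows from an entropy inequality whose constant is optimal for every $n\ge3$.

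**Keywords** Multi-relational graph · Graphon theory · Maximum entropy · Large deviations · Markov logic network

## 1 Introduction

Models such as Markov logic networks [MLNs (Richardson & Domingos, 2006)] describe a relational structure by how often certain logical formulas hold in it. On a large domain, one would like to replace the possible worlds by a limit object. Alvarado, Wang and Ramon (2023), AWR for short, do this for $r$ symmetric, irreflexive binary relations. They prove a weak regularity lemma, a sampling lemma and a large deviation principle for vectors of $r$ graphons. From these they derive a maximum-entropy principle: the worlds with prescribed statistics are described by the graphons of largest entropy with those statistics.

This theory fixes $r$ and lets the domain size $n$ grow. A knowledge base, however, may have thousands of relations. The sampling bound of AWR is $36r^{3/2}/\sqrt{\log_2 n}$ in a space of diameter $r$, so it is uninformative once $r$ has order $\log n$. In this work we ask how many relations the theory can accommodate.

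For the cut distance, the logarithmic barrier is real: the factor $r^{3/2}$ cannot be improved (Theorem 1). For the maximum-entropy principle, the barrier is at $r$ of order $n$.

Our main construction is the following (Theorem 2). Fix $\eta\in(0,1)$ and let $r\ge cn$. There is a condition on triples of vertices that holds everywhere in at least $2^{(1-\eta)r\binom n2}$ worlds. Yet a graphon violating it with probability $\delta$ has entropy only $(O(\sqrt\delta)+o(1))r$ per pair. This holds even for probability graphons, which allow any dependence between the relations on a pair. In a variant, the entropy maximizers give a query probability close to 1, while its frequency in a typical world is close to 0 (Corollary 1).

With a fixed tolerance, no such example exists for $r=o(n)$. We prove large deviation bounds, in terms of probability graphons, whose constants do not depend on $r$ (Theorem 3). Hence the principle holds for all bounded systems of formulas in boundedly many variables exactly when $r=o(n)$ (Theorem 4).

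For hard constraints on triples we can say more. Let $\log n\ll r\ll n$, and suppose that the models keep a fraction $1-\eta$ of the full entropy. In the worst case, the tolerance that a graphon needs in order to reach that entropy is asymptotically between $(1-\eta)^2$ and $1$ times $3\eta r\log 2/n$ (Corollary 2). The upper bound rests on a sharp entropy inequality (Theorem 5).

Section 2 fixes notation. Section 3 treats the cut distance. Section 4 states the results on the maximum-entropy principle, and Sect. 5 contains the longer proofs. Section 6 discusses MLNs and an explicit example that generalizes triangle-free graphs. Section 7 reviews related work, and Sect. 8 concludes.

## 2 Background

### 2.1 Basic notation

Logarithms are natural unless a base is shown, and $a\ll b$ means $a=o(b)$. We write $H$ for entropy, $D(\cdot\|\cdot)$ for relative entropy and $\operatorname{MI}$ for mutual information. We use their chain rules, the joint convexity of $D$, data processing and Pinsker's inequality. We also use the Gibbs variational formula on a finite set,

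$$\log\mathbb E_\nu e^{g}=\max_\rho\,\{\mathbb E_\rho g-D(\rho\|\nu)\}.\tag{1}$$

### 2.2 Worlds and formulas

Let $\Omega=\{0,1\}^r$ and $q=2^r$, and let $\pi$ be uniform on $\Omega$. A *world* on $[n]$ is a family $X=(X_e)$ of labels in $\Omega$, one for each pair $e$ of vertices. The label records which relations hold on $e$. Let $\mathbb P_n$ be the uniform distribution on worlds. The *cost* of a set $A$ of worlds is

$$J(A)=-\binom n2^{-1}\log\mathbb P_n(A).$$

It is at most $\log q$ if $A$ is nonempty, and $J(\emptyset)=\infty$.

A *statistic in $k$ variables* is an isomorphism-invariant function $f$ from worlds on $[k]$ to $[0,1]$. Its density $t(f,X)$ is the average of $f$ over the $k$-vertex subworlds of $X$. A quantifier-free, constant-free formula gives a statistic by averaging its truth value over the orderings of its variables. The resulting density is within $\binom k2/n$ of the fraction of satisfied groundings used by AWR.

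A *constraint* is a symmetric function $f:\Omega^3\to\{0,1\}$, viewed as a statistic in three variables. The value 1 marks a violation. Its *models* form the set $A(f)=\{X:t(f,X)=0\}$. Every constraint is expressed by a quantifier-free formula.

### 2.3 Graphons

A *probability graphon* is a symmetric measurable map $W$ from $[0,1]^2$ to the distributions on $\Omega$ (Lovász & Szegedy, 2010; Abraham et al., 2023). To sample $\mathbb G(n,W)$, draw independent uniform points $x_1,\dots,x_n$, and then draw the labels independently from the distributions $W(x_i,x_j)$. Put

$$t(f,W)=\mathbb E f(\mathbb G(k,W)),\qquad I(W)=\int D(W(x,y)\|\pi)\,dx\,dy,\qquad h(W)=1-\frac{I(W)}{\log q}.$$

Thus $h(W)\in[0,1]$ is the entropy per pair as a fraction of its maximum. If $\nu$ is the law of $\mathbb G(n,W)$, then linearity and convexity give

$$\mathbb E_\nu\, t(f,X)=t(f,W),\qquad D(\nu\|\mathbb P_n)\le\binom n2I(W).\tag{2}$$

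The *multi-relational graphons* of AWR are vectors $(W_1,\dots,W_r)$ of graphons. They are the probability graphons whose values are product distributions. Their cut distance is

$$\delta_\square^{[r]}(W,V)=\inf_\sigma\sum_{l=1}^r\|W_l-V_l^\sigma\|_\square,\qquad \|U\|_\square=\sup_{S,T}\Big|\int_{S\times T}U\Big|,$$

where $\sigma$ ranges over measure-preserving bijections of $[0,1]$.

**Remark 1** Dependent relations are needed once a formula mentions two relations on the same pair. For $r=2$, the formula $R_1(x,y)\Leftrightarrow R_2(x,y)$ has $2^{\binom n2}$ models, but a product-valued graphon satisfying it has entropy zero. From Sect. 4 on, "graphon" therefore means probability graphon. Our upper bounds use this larger class, and our lower bounds hold against all of it.

### 2.4 Tables

A *table* $w=(w_e)$ assigns a distribution on $\Omega$ to each pair in $[n]$. Let $I(w)$ be the average of $D(w_e\|\pi)$ over the pairs. Let $t(f,w)$ be the mean of $t(f,X)$ when the labels are drawn independently from $w$.

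Split $[0,1]$ into $n$ equal intervals, and place $w$ on the off-diagonal blocks and $\pi$ on the diagonal blocks. The resulting graphon $W^w$ satisfies

$$I(W^w)=\Big(1-\frac1n\Big)I(w),\qquad |t(f,W^w)-t(f,w)|\le\frac1n\binom k2.\tag{3}$$

## 3 Lower bound for weak regularity and sampling

AWR approximate any multi-relational graphon within $2r^{3/2}/\sqrt{\log_2 s}$ by a stepfunction with $s$ steps common to all relations, when $s^{1/r}$ is an integer (their Theorem 2). Their Lemma 10 gives the same order for a sample on $s$ vertices. Such a sample is itself a stepfunction with $s$ steps. The next theorem therefore shows that both bounds, truncated at the trivial bound $r$, are optimal up to an absolute constant.

**Theorem 1** *For all $r\ge1$ and $s\ge2$ there is a multi-relational graphon $W$ such that every multi-relational stepfunction $V$ with at most $s$ steps satisfies*

$$\delta_\square^{[r]}(W,V)\ge\frac{r^{3/2}}{120\sqrt{r+\log s}}.$$

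*Proof* Let $d$ be the least odd integer with $d\ge4\log s/r$. Let $\xi_{li}$, for $l\in[r]$ and $i\in[d]$, be independent uniform signs on the probability space $[0,1]$. Put

$$W_l(x,y)=\tfrac12+\tfrac12\operatorname{sgn}\sum_i\xi_{li}(x)\xi_{li}(y).$$

By symmetry, $\int W_l(x,y)\xi_{li}(y)\,dy=\frac\lambda2\xi_{li}(x)$, where $\lambda=\mathbb E|S|/d$ and $S$ is a sum of $d$ independent signs. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}$, so $\lambda\ge(3d)^{-1/2}$.

A relabelling of $V$ has the same number of steps, so we may ignore $\sigma$. Let $Z(x)$ be the step containing $x$. Put $b_{li}=\mathbb E[\xi_{li}\mid Z]$ and $g=\xi_{li}-b_{li}$. Then $|g|\le2$, and $g$ is orthogonal to all functions of $Z$. Hence

$$8\|W_l-V_l\|_\square\ge\int(W_l-V_l)(x,y)\,g(x)\,\xi_{li}(y)\,dx\,dy=\frac\lambda2\,(1-\mathbb Eb_{li}^2).$$

By Pinsker's inequality and the independence of the signs,

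$$\sum_{l,i}\mathbb Eb_{li}^2\le2\sum_{l,i}\operatorname{MI}(\xi_{li};Z)\le2H(Z)\le2\log s.$$

Averaging over $i$ and summing over $l$ gives

$$\sum_l\|W_l-V_l\|_\square\ge\frac\lambda{16}\Big(r-\frac{2\log s}d\Big)\ge\frac{r}{32\sqrt{3d}}.$$

Finally, $d\le4(1+\log s/r)$. □

## 4 The maximum-entropy principle with many relations

### 4.1 Constraints on which the principle fails

**Theorem 2** *Fix $\eta\in(0,1)$, let $r=r(n)\gg\log n$, and put*

$$p=\min\{1/2,\ 1-q^{-3\eta/n}\}.$$

*For all large $n$ there is a constraint $f$ with at least $q^{(1-\eta)\binom n2}$ models such that every graphon $W$ satisfies*

$$t(f,W)\ge p\,\big(h(W)^2-o(1)\big).$$

*The $o(1)$ term is uniform in $W$.*

If $r\ge cn$, then $p$ is bounded away from zero, so the failure persists under a fixed positive tolerance. It also affects the answers to queries.

**Corollary 1** *Under the assumptions of Theorem 2, there are a constraint $g$ and a two-variable formula $\phi$ such that the following hold for every $\delta\in[0,\eta^2p]$.*

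*(a) Some multi-relational graphon $W^0$ has $t(g,W^0)=0$, and every graphon with $t(g,W)\le\delta$ and $h(W)\ge h(W^0)$ has $t(\phi,W)\ge1-2\eta-o(1)$.*

*(b) All but an $o(1)$ fraction of the worlds with $t(g,X)\le\delta$ have $t(\phi,X)<3\eta$.*

### 4.2 Large deviation bounds uniform in $r$

Let $f=(f_1,\dots,f_m)$ be statistics in $k$ variables, and let $u\in[0,1]^m$. Define

$$J_n(\epsilon)=J\big(\{X:\|t(f,X)-u\|_\infty\le\epsilon\}\big),\qquad \Phi(\epsilon)=\inf\{I(W):\|t(f,W)-u\|_\infty\le\epsilon\}.$$

**Theorem 3** *Let $k\ge2$ and $n\ge2k$, and let $r$ be arbitrary.*

*(a) For every nonempty set $A$ of worlds there are $X\in A$ and a graphon $W$ with $I(W)\le J(A)$ and*

$$\|t(f,W)-t(f,X)\|_\infty\le2k^4\sqrt{\frac{J(A)+\log(4mn)}n}.$$

*(b) If $\epsilon\ge0$, $\delta>0$ and $\theta:=mk^2/(n\delta^2)<1$, then*

$$J_n(\epsilon+\delta)\le\frac{\Phi(\epsilon)+\binom n2^{-1}\log2}{1-\theta}.$$

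For fixed $k$ and $m$, the error in (a) tends to zero for all events of probability $e^{-o(n^3)}$, however many relations there are. Remark 2 shows that its order cannot be improved uniformly in $r$.

**Definition 1** The maximum-entropy principle *holds along $r=r(n)$* if

$$\Phi(\epsilon+\delta)\le J_n(\epsilon)+o(r)\quad\text{and}\quad J_n(\epsilon+\delta)\le\Phi(\epsilon)+o(r)$$

for all fixed $k,m$, $\epsilon\ge0$ and $\delta>0$, and all choices of $f$ and $u$, which may depend on $n$.

**Theorem 4** *The maximum-entropy principle holds along $r(n)$ if and only if $r(n)=o(n)$.*

*Proof* Finite values of $J_n$ and $\Phi$ are at most $r\log2$. If $r=o(n)$, the two parts of Theorem 3 therefore give the two inequalities.

Otherwise $r\ge cn$ along a subsequence, for some $c>0$. Apply Theorem 2 there with $\eta=1/4$, so that $p\ge p_0$ for a constant $p_0>0$. Take $u=\epsilon=0$ and $\delta=p_0/16$. Then $J_n(0)\le\frac14\log q$, whereas $\Phi(\delta)\ge(\frac34-o(1))\log q$. □

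### 4.3 The tolerance needed by hard constraints

Let $X$ be a random world and $w$ a random table. For a triple $T=\{i,j,l\}$, let $P_T$ be the law of $(X_{ij},X_{il},X_{jl})$, and let $Q_T=\mathbb E[w_{ij}\otimes w_{il}\otimes w_{jl}]$.

**Theorem 5** *For every $n\ge3$, every $r$ and every random world $X$, there is a random table $w$ such that*

$$\mathbb E\sum_eH(w_e)=H(X)\quad\text{and}\quad\sum_TD(P_T\|Q_T)\le\sum_eH(X_e)-H(X).\tag{4}$$

*For no $n\ge3$ can the right side of the inequality be multiplied by a constant smaller than 1 that is independent of $r$.*

**Corollary 2** *(a) For large $n$, every constraint $f$ with $J=J(A(f))<\infty$ admits a graphon $W$ with*

$$I(W)\le J+n^{-1/4}\log q,\qquad t(f,W)\le\big(1+O(n^{-1/2})\big)\big(1-e^{-3J/(n-2)}\big)+\frac3n.$$

*(b) Fix $\eta\in(0,1)$, let $\log n\ll r\ll n$, and put $\kappa=3\eta r\log2/n$. Every constraint with at least $q^{(1-\eta)\binom n2}$ models admits a graphon with $h(W)\ge1-\eta-o(1)$ and $t(f,W)\le(1+o(1))\kappa$. For some such constraint, every graphon with $h(W)\ge1-\eta-o(1)$ has $t(f,W)\ge((1-\eta)^2-o(1))\kappa$.*

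## 5 Technical results and proofs

### 5.1 A random constraint

Put $K=4rn^4$. Call a vector $\alpha\in[0,1/K]^\Omega$ *light* if its mass $|\alpha|=\sum_a\alpha(a)$ is at most 1.

**Lemma 1** *Let $n\ge3$, $q\ge n^4$, $0<p\le1/2$ and $u\in[0,1]$. There is a constraint $f$ with the following properties.*

*(a) $\mathbb P_n(t(f,X)\le u)\ge b/2$, where $b=\Pr\big(\mathrm{Bin}(\binom n3,p)\le u\binom n3\big)$.*

*(b) For all light $\alpha,\beta$ and all $c\in\Omega$,*

$$\sum_{a,a'}\alpha(a)\beta(a')f(a,a',c)\ge p|\alpha||\beta|-n^{-2}.$$

*(c) Every graphon satisfies $t(f,W)\ge p\,(h(W)^2-2\gamma)-n^{-2}$, where $\gamma=\log(2K)/\log q$.*

*Proof* Choose the values of $f$ on the three-element multisets independently, each equal to 1 with probability $p$.

The vertices of the polytope of light vectors are the vectors $\mathbb 1_S/K$ with $|S|\le K$. By bilinearity, it suffices to check (b) for two such vectors, with nonempty supports $S$ and $S'$. For fixed $c$, the sum of $f(a,a',c)$ over $S\times S'$ is a sum of independent Bernoulli variables with coefficients 1 or 2. The squares of these coefficients sum to at most $2K^2$.

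By Hoeffding's inequality, the sum falls more than $n^{-2}K^2$ below its mean with probability at most $e^{-K^2/n^4}=e^{-4rK}$. There are at most $q^{2K+1}\le e^{3rK}$ choices of $(S,S',c)$. Since $b\ge2^{-n^3}$, property (b) fails with probability at most $e^{-rK}\le b/4$.

A uniform world has pairwise distinct labels with probability at least $1-n^4/(8q)\ge7/8$. For each such world, the number of violated triples is binomial over the choice of $f$. Therefore

$$\mathbb E_f\big[\mathbb 1_{\text{(b) holds}}\ \mathbb P_n(t(f,X)\le u)\big]\ge\tfrac78b-\tfrac14b>\tfrac12b.$$

So some $f$ satisfies both (a) and (b).

We now deduce (c) from (b). Restricting $W(x,y)$ to the labels of probability at most $1/K$ gives a light vector. Let $\theta(x,y)$ be its mass, and let $\bar\theta=\int\theta$. Fewer than $K$ labels are left out, so

$$H(W(x,y))\le\log2+\theta(x,y)\log q+\log K.$$

Thus $\bar\theta\ge h(W)-\gamma$, which implies $\bar\theta^2\ge h(W)^2-2\gamma$. Since $f\ge0$, property (b) and the Cauchy–Schwarz inequality give

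$$t(f,W)\ge p\int\theta(x,y)\theta(x,z)\,dx\,dy\,dz-n^{-2}\ge p\bar\theta^2-n^{-2}.\tag{5}$$

This proves (c). □

*Proof of Theorem 2* Apply Lemma 1 with $u=0$. For large $n$,

$$\mathbb P_n(A(f))\ge\tfrac12(1-p)^{\binom n3}\ge\tfrac12\,q^{\eta(n-1)}\,q^{-\eta\binom n2}\ge q^{-\eta\binom n2}.$$

Since $r\gg\log n$, both $\gamma$ and $n^{-2}/p$ tend to zero. Part (c) of the lemma completes the proof. □

*Proof of Corollary 1* Let $f$ be the constraint just constructed. Let $\Omega_0$ consist of the labels that use only the first $\lfloor r/2\rfloor$ relations, and let $\phi(x,y)$ say that the label of $xy$ lies in $\Omega_0$. Set $g=0$ on $\Omega_0^3$ and $g=f$ elsewhere. Let $W^0$ be the constant graphon that is uniform on $\Omega_0$. It is product-valued, with $t(g,W^0)=0$ and $h(W^0)=\frac12-o(1)$.

(a) Define $\theta$ as in Lemma 1, but using only labels outside $\Omega_0$. Then (5) holds for $g$, so $t(g,W)\le\eta^2p$ implies $\bar\theta\le\eta+o(1)$. Split the labels into $\Omega_0$, those counted by $\theta$, and the fewer than $K$ others. This gives

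$$h(W)\le\tfrac12t(\phi,W)+\bar\theta+\frac{\log(3K)}{\log q},$$

and (a) follows.

(b) Since $g\le f$, at least $q^{(1-\eta)\binom n2}$ worlds have $t(g,X)\le\delta$. At most $2^{\binom n2}q^{(1-3\eta/2)\binom n2}$ worlds have $t(\phi,X)\ge3\eta$. The ratio of the second number to the first tends to zero. □

**Remark 2** Let $r\ge n^2$ and $\sqrt{\log n/n}\le\delta\le1/4$. Apply Lemma 1 with $p=1/2$ and $u=1/2-\delta$, and let $A=\{X:t(f,X)\le u\}$. With $N=\binom n3$, the standard binomial estimate gives $b\ge(N+1)^{-1}e^{-4N(\delta+1/N)^2}$. Hence $J(A)=O(n\delta^2)$, and the error allowed in Theorem 3(a) is $O(\delta)$. By Lemma 1(c), every $W$ with $I(W)\le J(A)$ has $t(f,W)\ge1/2-O(1/n)$. An error of $\delta-O(1/n)$ is therefore unavoidable.

### 5.2 A random table with the same entropy

Let $X$ be a random world with law $\mu$. Its $i$-th *row* is $X_i=(X_{ij})_{j>i}$. We write $X_{<i}$ for the earlier rows, and $X_{<ij}$ for the labels that precede $X_{ij}$ in lexicographic order.

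Given $X$, draw rows $Y_1,\dots,Y_{n-1}$ independently, with $Y_i$ distributed as $\mu(X_i\in\cdot\mid X_{<i})$. Let $w_{ij}$ be the conditional law of $Y_{ij}$ given $X_{<i}$ and $(Y_{il})_{i<l<j}$. The construction has four immediate properties.

- **(P1)** Given $(X_{<i},Y_{<i})$, both $X_i$ and $Y_i$ have law $\mu(X_i\in\cdot\mid X_{<i})$.
- **(P2)** Given $X$, the other rows of $Y$, and $(Y_{il})_{i<l<j}$, the label $Y_{ij}$ has law $w_{ij}$.
- **(P3)** Given $X_{<i}$, the row $(w_{ij})_{j>i}$ has the same law as $\big(\mu(X_{ij}\in\cdot\mid X_{<ij})\big)_{j>i}$.
- **(P4)** Given $X_{<i}$, row $i$ of $w$ is independent of the later rows of $w$.

For (P4), note that row $i$ of $w$ is a function of $(X_{<i},Y_i)$, and that $Y_i$ is independent of $(X,Y_{>i})$ given $X_{<i}$. This independence is the purpose of the copies $Y_i$.

By (P3) and the chain rule,

$$\mathbb E\sum_eH(w_e)=H(X),\qquad\text{that is,}\qquad\mathbb EI(w)=\binom n2^{-1}D(\mu\|\mathbb P_n).\tag{6}$$

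### 5.3 Proof of the entropy inequality

We prove (4) here, and its optimality in Sect. 6.2. The identity in (4) is (6).

Fix $T=\{i<j<l\}$ and put $R=\mathbb E[w_{ij}\otimes w_{il}\mid X_{<i}]$. By (P3) and the tower property, $\mathbb E[w_{jl}\mid X_{<i}]=\mu(X_{jl}\in\cdot\mid X_{<i})$. Together with (P4), this gives

$$Q_T=\mathbb E\big[R\otimes\mu(X_{jl}\in\cdot\mid X_{<i})\big].$$

Convexity and the chain rule now yield

$$D(P_T\|Q_T)\le\operatorname{MI}(X_{jl};X_{ij},X_{il}\mid X_{<i})+\mathbb E\,D\big(\mu((X_{ij},X_{il})\in\cdot\mid X_{<i})\,\big\|\,R\big).$$

By (P3) and the tower property again,

$$R=\mathbb E\big[\mu(X_{ij}\in\cdot\mid X_{<ij})\otimes\mu(X_{il}\in\cdot\mid X_{<ij})\ \big|\ X_{<i}\big].$$

A second use of convexity bounds the last divergence term by $\operatorname{MI}(X_{il};X_{ij}\mid X_{<ij})$. Therefore

$$D(P_T\|Q_T)\le\operatorname{MI}(X_{jl};X_i\mid X_{<i})+\operatorname{MI}(X_{il};X_{ij}\mid X_{<ij}).$$

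Sum over $T$, charging the first term to the pair $jl$ and the second to the pair $il$. By the chain rule, a pair $ab$ with $a<b$ receives

$$\sum_{i<a}\operatorname{MI}(X_{ab};X_i\mid X_{<i})+\sum_{a<j<b}\operatorname{MI}(X_{ab};X_{aj}\mid X_{<aj})=\operatorname{MI}(X_{ab};X_{<ab}).$$

These charges add up to $\sum_eH(X_e)-H(X)$. □

### 5.4 Proof of Corollary 2

(a) Let $X$ be uniform on $A(f)$. The right side of the inequality in (4) is at most $\binom n2J$. Since $P_T(f=0)=1$, data processing gives $D(P_T\|Q_T)\ge-\log(1-Q_T(f=1))$. By Jensen's inequality,

$$\mathbb E\,t(f,w)\le1-e^{-3J/(n-2)}.\tag{7}$$

Next we show that $I(w)$ is concentrated. Put

$$\Lambda=n\log q,\qquad Z_i=\sum_{j>i}H(w_{ij}),\qquad L_i=-\log\mu(X_i\mid X_{<i}).$$

By (P1) and the chain rule, $Z_i$ and $L_i$ have the same conditional mean given $(X_{<i},Y_{<i})$. So the variables $L_i-Z_i$ are martingale differences. Since $\sum_iL_i=\log|A(f)|$, their sum is $\binom n2(I(w)-J)$.

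We have $0\le Z_i\le\Lambda$ and $L_i\ge0$. A row takes at most $e^\Lambda$ values, so $\Pr(L_i>\Lambda+s)\le e^{-s}$. Hence $\mathbb E(L_i-Z_i)^2\le(\Lambda+2)^2\le4\Lambda^2$, and

$$\mathbb E(I(w)-J)^2\le\frac{16(\log q)^2}{n-1}.$$

The event $I(w)\le J+n^{-1/4}\log q$ thus has probability $1-O(n^{-1/2})$. It contains an outcome at which $t(f,w)$ is at most $1+O(n^{-1/2})$ times the bound in (7). Now apply (3).

(b) The first assertion follows from (a), because $J\le\eta\log q$ and $1/n\ll\kappa$. The second follows from Theorem 2, because $p=(1+o(1))\kappa$. □

### 5.5 Proof of Theorem 3

We need a standard change-of-measure bound for martingales (see Seldin et al., 2012).

**Lemma 2** *Let $C$ be a finite set with uniform distribution $\pi_C$. For each $c\in C$, let $Z(c)$ be a sum of $\ell$ martingale differences with values in $[-1,1]$. Let $\rho$ be a random distribution on $C$, which may depend on everything. Then, for all real $\lambda$,*

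$$\mathbb E\exp\Big(\lambda\sum_c\rho(c)Z(c)-D(\rho\|\pi_C)-\frac{\lambda^2\ell}2\Big)\le1.$$

*Proof* By (1), the exponential is at most $\sum_c\pi_C(c)e^{\lambda Z(c)-\lambda^2\ell/2}$. Each of the exponentials in this sum has mean at most 1, by the Azuma–Hoeffding bound. □

*Proof of Theorem 3(a)* Let $X$ be uniform on $A$, put $J=J(A)$, and construct $Y$ and $w$ as in Sect. 5.2. Fix one of the statistics and call it $f$. We identify labels with point masses and extend $f$ multilinearly to distributions.

For $S=\{i_1<\dots<i_k\}$, the argument of $f$ in position $(a,b)$, $a<b$, is initially $X_{i_ai_b}$. We turn it into $w_{i_ai_b}$ in stages. For $a=k-1,\dots,1$, in this order, we perform the following steps.

- *Row step $a$:* change all positions $(a,b)$ with $b>a$ from $X$ to $Y$.
- *Entry steps $(a,b)$, for $b=k,\dots,a+1$ in this order:* change position $(a,b)$ from $Y$ to $w$.

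There are $M=k-1+\binom k2\le k^2$ steps. The decreases of $f$ in these steps, averaged over $S$, add up to $\Delta=t(f,X)-t(f,w)$. For each step we group the sets $S$ so that Lemma 2 applies.

*Row step $a$.* Fix $S'=S\setminus\{i_a\}$, and let $i_a$ run in increasing order through its possible values. The positions in the rows after row $a$ hold distributions $w_e$ with $e\subset S'$, and these do not vary with $i_a$. Replace them by a fixed tuple $c$ of labels. The positions in the earlier rows are determined by $X_{<i_a}$. By (P1), the decreases of $f$ are martingale differences for the filtration that reveals $(X_i,Y_i)$ row by row.

*Entry step $(a,b)$.* Fix $S'=S\setminus\{i_b\}$, and let $i_b$ run in increasing order. The positions $(a,b')$ with $b'>b$ hold distributions $w_e$ with $e\subset S'$. Replace them by a fixed tuple $c$. Condition on $X$ and on all rows of $Y$ except $Y_{i_a}$. This determines every position outside row $a$. The positions $(a,b')$ with $b'<b$ hold earlier entries of $Y_{i_a}$. By (P2), the decreases of $f$ are martingale differences for the filtration that reveals $Y_{i_a}$ entry by entry.

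In both cases, the actual sum of the decreases is recovered by averaging $c$ over $\rho$, the product of the replaced distributions. Moreover,

$$D(\rho\|\pi_C)\le\sum_{e\subset S'}D(w_e\|\pi).$$

Averaged over all $(k-1)$-sets $S'$, the right side equals $\binom{k-1}2I(w)$. The average length of the martingales, counting empty ones, is $N=\binom nk/\binom n{k-1}\ge n/(2k)$.

Average the exponents in Lemma 2 over all $S'$ and all $M$ steps. Convexity of the exponential gives

$$\mathbb E\exp\Big(\frac{\lambda N}M\Delta-\binom{k-1}2I(w)-\frac{\lambda^2N}2\Big)\le1.$$

Let $B=2\binom{k-1}2J+\log(4mn)$ and take $\lambda=\pm\sqrt{2B/N}$. Markov's inequality yields

$$\Pr\big(I(w)\le2J\ \text{ and }\ |\Delta|>M\sqrt{2B/N}\big)\le\frac1{2mn}.$$

By (6), $\mathbb EI(w)=J$, so the event $I(w)\le\frac n{n-1}J$ has probability at least $1/n$. By a union bound, it contains an outcome at which all $m$ statistics satisfy

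$$|\Delta|\le M\sqrt{2B/N}\le2k^{7/2}\sqrt{\frac{J+\log(4mn)}n}.$$

Take $W=W^w$ at this outcome. The claim follows from (3), since $2k^{7/2}+k^2/2\le2k^4$. □

*Proof of Theorem 3(b)* Let $\|t(f,W)-u\|_\infty\le\epsilon$, let $\nu$ be the law of $\mathbb G(n,W)$, and let $A=\{X:\|t(f,X)-u\|_\infty\le\epsilon+\delta\}$. Subworlds on disjoint vertex sets are independent under $\nu$, so each density has variance at most $k^2/n$. Chebyshev's inequality gives $\nu(A)\ge1-\theta$. By (2) and data processing,

$$\binom n2I(W)\ge D(\nu\|\mathbb P_n)\ge\nu(A)\binom n2J(A)-\log2.$$

Take the infimum over $W$. □

## 6 Markov logic networks and an explicit example

### 6.1 The partition function

For a statistic $f$ in three variables and a weight $\beta$, consider the MLN that gives $X$ probability proportional to $\exp(\binom n2\beta\,t(f,X))$. Its normalized log-partition function and the graphon approximation to it are

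$$F_n=\binom n2^{-1}\log\mathbb E_{\mathbb P_n}e^{\binom n2\beta t(f,X)},\qquad F=\sup_W\{\beta\,t(f,W)-I(W)\}.$$

**Corollary 3** *For all $n\ge3$ and all $r$, $f$ and $\beta$,*

$$0\le F_n-F\le|\beta|\left(\sqrt{\frac{3\min\{|\beta|,\log q\}}{2(n-2)}}+\frac3n\right).$$

*Proof* The lower bound follows from (1) and (2). Let $\mu$ be the MLN and put $J=D(\mu\|\mathbb P_n)/\binom n2$. By (1),

$$F_n=\beta\,\mathbb E_\mu t(f,X)-J\ge\beta\,\mathbb E_{\mathbb P_n}t(f,X),$$

so $J\le|\beta|$. Also $J\le\log q$. Theorem 5 and Pinsker's inequality give a random table with $\mathbb EI(w)=J$ and

$$|\mathbb Et(f,w)-\mathbb E_\mu t(f,X)|\le\sqrt{\frac{3J}{2(n-2)}}.$$

Now use $F\ge\mathbb E[\beta\,t(f,W^w)-I(W^w)]$ and (3). □

For weights $\beta=O(r)$, the error is $o(r)$ whenever $r=o(n)$. This range cannot be extended. Let $r\ge cn$, take the constraint of Theorem 2, and put $\beta=-B\log q$ for a constant $B>0$. Then $F_n\ge-\eta\log q$, whereas

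$$\frac F{\log q}\le\max_h\,(h-1-Bph^2)+o(1)\le-1+\frac1{4Bp}+o(1).$$

### 6.2 An example that generalizes triangle-free graphs

The constraint of Theorem 2 is random, and its formula may be long. A short explicit formula also breaks the principle when $r$ is a large enough multiple of $n$.

Identify $\Omega$ linearly with the field $\mathbb F_q$, let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace, and put

$$\tau(a,b,c)=\operatorname{Tr}(abc).$$

This constraint is the exclusive-or of at most $r^3$ conjunctions $R_i(x,y)\wedge R_j(y,z)\wedge R_l(x,z)$. For $r=1$, its models are the triangle-free graphs. For every $r$, it is satisfied by the balanced bipartite multi-relational graphon in which each relation has probability $1/2$ across the two parts. That graphon has $h=1/2$.

**Theorem 6** *(a) Every graphon satisfies $t(\tau,W)\ge\frac12h(W)(2h(W)-1)-O(r^{-1/2})$.*

*(b) If some graph on $[n]$ has $e$ edges and $\ell$ triangles, then $\log_2|A(\tau)|\ge re-\ell$.*

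*(c) If $1\ll r\ll n$, then $\log_2|A(\tau)|=(1+o(1))\,rn^2/4$. This formula is false if $\liminf r/n>4/9$.*

*(d) If $r\gg n$ and $n\to\infty$, then $\log_2|A(\tau)|=r\binom n2-(1+o(1))\binom n3$.*

*Proof* (a) For a label $a$ drawn from $\nu$, define its *level* as $\min\{r,\lfloor\log_2(1/\nu(a))\rfloor\}$ if $a\ne0$, and as 0 if $a=0$. The mean level is within 4 of $H(\nu)/\log2$. Indeed, the zero label and the rounding each cost at most 1. The truncation costs at most 2, because $\Pr(\log_2(1/\nu(a))>r+s)\le2^{-s}$.

Let $a,b,c$ be independent labels, with levels $\ell_1,\ell_2,\ell_3$ under their respective laws. For $s\in[r]$, let $E_s$ be the event that $c\ne0$ and $\ell_1+\ell_2\ge r+s$.

Fix $c\ne0$. The matrix $\big((-1)^{\operatorname{Tr}(abc)}\big)_{a,b}$ has orthogonal rows, so its operator norm is $2^{r/2}$. The event $E_s$ is the disjoint union of the rectangles $\{\ell_1=j\}\times\{\ell_2\ge r+s-j\}$ for $j\in[r]$. On such a rectangle, the two restricted laws have squared Euclidean norms at most $2^{-j}\Pr(\ell_1=j)$ and $2^{j-r-s}$. Summing over $j$ and averaging over $c$ gives

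$$\big|\mathbb E[(-1)^\tau\mathbb 1_{E_s}]\big|\le\sum_j\sqrt{2^{-s}\Pr(\ell_1=j)}\le\sqrt r\,2^{-s/2}.$$

Consequently,

$$\Pr(E_s)\le2\Pr(\tau=1)+\sqrt r\,2^{-s/2}.\tag{8}$$

Apply (8) to the three labels of $\mathbb G(3,W)$, conditionally on the sampled points. Let $\bar\ell=rh(W)+O(1)$ be the overall mean level. Since any two of the pairs share a vertex, the Cauchy–Schwarz inequality gives $\mathbb E\ell_1\ell_3=\mathbb E\ell_2\ell_3\ge\bar\ell^2$. Also $\ell_3(\ell_1+\ell_2-r)\le r\sum_s\mathbb 1_{E_s}$ pointwise. Hence

$$2\bar\ell^2-r\bar\ell\le2r^2\,t(\tau,W)+3r^{3/2},$$

which proves (a).

(b) Give the label 0 to every non-edge, and label the edges one at a time. Each triangle imposes one homogeneous $\mathbb F_2$-linear equation on the label of its last edge. An edge that completes $j$ triangles therefore has at least $2^{r-j}$ admissible labels.

(c) The lower bound is (b) for the balanced complete bipartite graph. Theorem 3(a) gives a graphon with $t(\tau,W)=o(1)$ and $h(W)\ge\log_2|A(\tau)|/(r\binom n2)$. By (a), $h(W)\le\frac12+o(1)$.

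For the second assertion, apply (b) to the balanced complete tripartite graph. This gives

$$\log_2|A(\tau)|\ge\Big(\frac13-\frac n{27r}-o(1)\Big)rn^2,$$

and $\frac13-\frac n{27r}>\frac14$ exactly when $r>4n/9$.

(d) By (b) for the complete graph, $J=J(A(\tau))\le\frac{n-2}3\log2=o(r)$. The graphon of Corollary 2(a) thus has $h(W)=1-o(1)$, so $t(\tau,W)\ge\frac12-o(1)$ by (a). Hence $1-e^{-3J/(n-2)}\ge\frac12-o(1)$, which gives the matching lower bound on $J$. □

*Proof of the optimality in Theorem 5* Fix $n\ge3$, let $r\to\infty$, and let $X$ be uniform on $A(\tau)$. By Theorem 6(b),

$$\sum_eH(X_e)-H(X)\le\binom n2\log q-H(X)\le\binom n3\log2.$$

Let $w$ be any random table with $\mathbb E\sum_eH(w_e)=H(X)$. A label drawn from any $w_e$ then has mean level at least $r-\binom n3-4$. By Markov's inequality, the three levels on a triple $T$ all exceed $0.9r$ with probability $1-o(1)$.

Apply (8) with $s=\lceil r/2\rceil$, conditionally on $w$. It gives $Q_T(\tau=1)\ge\frac12-o(1)$. Since $P_T(\tau=1)=0$, we get $D(P_T\|Q_T)\ge\log2-o(1)$ for each of the $\binom n3$ triples. □

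## 7 Related work

### 7.1 Limits with a fixed set of labels

The large deviation principle of Chatterjee and Varadhan (2011) was extended to vectors of graphons by AWR, and to probability graphons by Dionigi and Zucal (2025). Ganguly and Bhattacharya (2025) develop limits of multiplex networks. Bhattacharya et al. (2026) derive the limiting free energy of coloured exponential random graphs, and Alvarado, Ramon and Wang (2026) study the structure of the entropy maximizers. These theories keep the label space and the statistics fixed as $n$ grows. Theorem 4 determines how far that assumption can be relaxed.

For $r=1$, the order in Theorem 1 is due to Conlon and Fox (2012) for partitions, and to Klopp and Verzelen (2019) for sampling. Inner-product graphons were already used for regularity lower bounds by Lovász and Szegedy (2007). The dependence on $r$ is what Theorem 1 adds.

### 7.2 Counting colourings

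Falgas-Ravry et al. (2019) use containers to count colourings with forbidden patterns and a fixed number of colours. Growing palettes have been treated for particular constraints. Balogh and Wagner (2016) use polynomially many colours to count metric spaces, and Bastos et al. (2020) count Gallai colourings with up to exponentially many. We know of no earlier threshold for general constraints.

Theorem 6(a) is an analogue of the triangle inequality of Goodman (1959). Theorem 6(c) is an analogue of the count of triangle-free graphs by Erdős et al. (1976). The reduction to flat vectors in Lemma 1 and the operator-norm bound behind (8) come from the theory of two-source extractors (Chor & Goldreich, 1988).

### 7.3 Mean-field bounds and conditioning

Chatterjee and Dembo (2016), Eldan (2018), Austin (2019) and Augeri (2021) bound mean-field errors through the complexity of a set of gradients. Theorem 3 needs no such estimate and is uniform in the alphabet. We do not claim that its rate is optimal for fixed $r$.

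Removing correlations by conditioning is the idea of correlation rounding (Raghavendra & Tan, 2012; Manurangsi & Raghavendra, 2017). Jain et al. (2019) use it for sharp mean-field bounds, with a random model showing that the rounding is optimal. Kozma and Samotij (2023) use conditioning for lower tails, and Berta et al. (2023) use it for finite de Finetti theorems. Section 5.3 belongs to this tradition. Its new features are that entropy is preserved exactly and that the constant for the triangles of an array is optimal. The rows $Y_i$ form a decoupled tangent sequence, a classical device (de la Peña & Giné, 1999).

## 8 Conclusions

Graphon theory meets two different barriers as the number of relations grows. Worst-case approximation in cut distance stops at $r$ of order $\log n$. The maximum-entropy principle, for probability graphons and in the sense of Definition 1, holds exactly when $r=o(n)$. Beyond that point, a world has enough bits to satisfy its triples one by one, and graphon entropy does not count such worlds.

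Three questions remain open. The bounds in Corollary 2(b) differ by the factor $(1-\eta)^2$, so they determine the constant only as $\eta\to0$. Remark 2 needs large $r$, and we have not determined the best tolerance for soft constraints when $r\ll n$. Finally, we do not know whether the bipartite count in Theorem 6(c) remains correct all the way up to $r=4n/9$.
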